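\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Xb}{\mathbf{X}}
\newcommand{\Gb}{\mathbf{G}}
\newcommand{\Ib}{\mathbf{I}}
\newcommand{\xb}{\mathbf{x}}
\newcommand{\yb}{\mathbf{y}}
\newcommand{\zb}{\mathbf{z}}
\newcommand{\wb}{\mathbf{w}}
\newcommand{\vb}{\mathbf{v}}
\newcommand{\gb}{\mathbf{g}}
\newcommand{\rb}{\mathbf{r}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bb}{\boldsymbol{\beta}}
\newcommand{\zt}{\boldsymbol{\zeta}}
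\newcommand{\step}{\textsc{Step}}
\newcommand{\spb}{\textsc{Sparse-Balancing}}
\DeclareMathOperator{\sgn}{sgn}

\title{The Value of a Large Population in\\ Sample Constrained Treatment Effect Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In sample constrained treatment effect estimation, an experimenter sees the covariates of $n$ individuals but may enroll only $s$ of them. The known dimension-free error bounds for the average treatment effect depend on $s$ alone. We ask whether having more individuals to choose from makes an experiment of fixed size more accurate.

We show that it does, and determine by how much. Under a linear model with noise level $\sigma$ and coefficient vectors $\bb^1,\bb^0$ for treatment and control, we obtain error
\[
O\left(\frac{\sigma}{\sqrt s}+\frac{\norm{\bb^1-\bb^0}}{s}+\frac{\norm{\bb^1+\bb^0}}{s\sqrt{\ln(en/s)}}\right)
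\]
for all covariates in the unit ball, in any dimension. All three terms are minimax optimal, even among experiments that adapt to the outcomes. The design makes one pass over the covariates. Its estimator is unbiased and has a variance guarantee for arbitrary potential outcomes. For constant treatment effects we also find the dependence on the dimension $d$: the gain is polynomial in $n/s$ when $d=O(s)$, and falls to $\sqrt{\ln(en/s)}$ once $d$ is of order $s\ln(en/s)$.
\end{abstract}

\section{Introduction}

Running an experiment on a person usually costs far more than reading their record. A hospital may hold covariates for a million patients and have funding to enroll a few hundred. Addanki, Arbour, Mai, Musco and Rao~\cite{AAM22} formalized this as \emph{sample constrained treatment effect estimation}: choose $s$ out of $n$ individuals, give each of them treatment or control, and estimate the effect of the treatment on all $n$.

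In their model, the covariates are the rows of $\Xb\in\R^{n\times d}$ and have norm at most one. The potential outcomes are $\Xb\bb^1$ and $\Xb\bb^0$ plus Gaussian noise of variance $\sigma^2$. For the average treatment effect (ATE), they repeatedly halve the population with the Gram--Schmidt Walk design~\cite{HSSZ24}. Up to a factor $\sqrt{\log\log(n/s)}$, their error~\cite[Theorem 4.3]{AAM22} is
\begin{equation}\label{eq:old}
O\left(\frac{\sigma}{\sqrt s}+\frac{\norm{\bb^1}+\norm{\bb^0}}{s}\right).
\end{equation}
The extra factor disappears if the errors of the rounds are added as subgaussian variables, as in later work on thinning~\cite{CGS25}. The bound does not involve $d$, so it applies when there are too few subjects to fit the model, and to kernel features.

The bound does not involve $n$ either. It promises the same accuracy whether the subjects are picked from $2s$ candidates or from a million. Is the freedom to choose really worth nothing?

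A larger population is harder to represent, but it offers more ways to form a treatment group and a control group that resemble each other. In low dimension, one can use this freedom by matching close pairs. In high dimension, all $n$ covariate vectors may be nearly orthogonal, so there are no close pairs. We show that there is a gain even then.

\subsection{Our Contributions}

The answer becomes visible once we separate the \emph{baseline} $\bb^+=\bb^1+\bb^0$ from the \emph{effect} $\bb^-=\bb^1-\bb^0$. The baseline causes error when the two groups differ from each other. The effect causes error when the sample differs from the population. A large population reduces the first kind of error, which is the dominant one when the noise is low and the effect is small compared with the baseline. Throughout, we write
\[
L=\ln(en/s).
\]

\paragraph{ATE estimation.} We give a design that runs in $O(nd)$ time and has error
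\begin{equation}\label{eq:new}
O\left(\frac{\sigma}{\sqrt s}+\frac{\norm{\bb^-}}{s}+\frac{\norm{\bb^+}}{s\sqrt L}\right)
\end{equation}
(see Corollary~\ref{cor:linear}). This is never worse than~\eqref{eq:old}, and its baseline term is smaller by a factor that grows without bound with $n/s$. The design decides about each individual on arrival, and needs no knowledge of $\sigma$ or of the coefficient norms. Its estimator is a difference of weighted sums, with weights within a factor of two of each other. If the linear model fails, the estimator remains unbiased, and $\sigma$ is replaced by the root mean square of the residuals (see Theorem~\ref{thm:main}).

The design rests on a sparse vector balancing theorem (Theorem~\ref{thm:balance}). Any unit vectors can be given random signs so that their sum is $O(1)$-subgaussian~\cite{BDGL18}. We show that if each vector is used only with probability $\Theta(q)$, the signed and weighted sum can be made $O(1/\sqrt{\ln(1/q)})$-subgaussian. At the same time, the vectors used represent the whole collection as accurately as those found by repeated halving.

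\paragraph{Lower bounds.} For $n\ge2s$, we prove that~\eqref{eq:new} is the minimax rate, except where the trivial estimate zero does better (see Theorem~\ref{thm:minimax}). The lower bound covers biased and nonlinear estimators, and experiments that choose each subject after seeing the earlier outcomes. In the worst case over covariates, therefore, a larger population improves the baseline term by a factor $\Theta(\sqrt L)$ and does not improve the other two terms.

\paragraph{Constant effects.} When all individuals have the same effect and $d\ge 2s$, we show that the baseline contributes
\[
\frac{\norm{\bb^0}^2}{sd\,\big((en/s)^{\Theta(s/d)}-1\big)}
\]
to the minimax squared error, up to constant factors (see Theorem~\ref{thm:dimension}). This interpolates between a polynomial gain at $d=O(s)$ and the logarithmic gain above. The upper bound uses the plain difference in means, but we do not know how to sample its design efficiently.

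\subsection{Other Related Work}

Covariate balancing for a fully enrolled population is studied in~\cite{HSSZ24,ADMR22,Cyt26}. Cytrynbaum~\cite{Cyt21} combines selection and assignment through fine stratification, with an asymptotic analysis. Kernel thinning~\cite{DM24,CGS25} selects one representative subset. Regression with leverage score sampling~\cite{AAM22,GAM23} is another approach to the sample constraint. It can benefit from a large $n$ when the budget suffices to fit the model; for instance,~\cite[Corollary 3.7]{AAM22} uses $\Theta(d\log d)$ subjects. Our interest is in budgets below the dimension. Dwivedi et al.~\cite{DFGR19} show that the right to reject points lowers the discrepancy of a uniform random sequence. We know of no earlier dimension-free ATE bound that improves with $n$.

The closest work technically is on online vector balancing~\cite{ALS21,LSS22,KRR24,Ade26}. We take from Liu, Sah and Sawhney~\cite{LSS22} the idea of a walk that preserves a Gaussian distribution. Aden-Ali~\cite{Ade26} couples three such walks to obtain $O(1)$-subgaussian signings in linear time. These papers aim to use most or all of the vectors, whereas we need to use few and to control which ones. We credit the other tools we borrow where they appear.

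\section{Preliminaries}\label{sec:prelim}

\noindent\textbf{Notation.} Individual $i\in[n]$ has covariates $\xb_i\in\R^d$ with $\norm{\xb_i}\le1$, and potential outcomes $y_i^1$ and $y_i^0$. The $\xb_i$ are the rows of $\Xb$, and $\Xb_S$ consists of the rows indexed by $S$. We write $\yb^\pm=\yb^1\pm\yb^0$. The ATE is $\tau=\frac1n\sum_iy_i^-$. Enrolling $i$ reveals the outcome $y_i^{\rm obs}$ of the arm assigned to $i$, and no other. We always take $1\le s\le n$. For a real random variable $Z$, let $\norm{Z}_2=(\E Z^2)^{1/2}$. Running times count real arithmetic operations, uniform and Gaussian samples, and evaluations of elementary functions and the Gaussian distribution function.

\begin{assumption}[Linear Model~\cite{AAM22}]\label{as:linear}
We have $\yb^1=\Xb\bb^1+\zt^1$ and $\yb^0=\Xb\bb^0+\zt^0$, where the $2n$ entries of $\zt^1$ and $\zt^0$ are independent $N(0,\sigma^2)$ variables.
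\end{assumption}

\begin{definition}[Experiment]\label{def:exp}
An experiment with budget $s$ is given $\Xb$ and enrolls at most $s$ distinct individuals, one at a time. Each choice of an individual and an arm may depend on private randomness and on the outcomes seen so far. The experiment then outputs an estimate $\hat\tau$.
\end{definition}

\begin{definition}[Minimax Error]
For $A,B>0$, under Assumption~\ref{as:linear}, let
\[
\mathcal R(n,s)=\sup_{d,\,\Xb}\ \inf_{\text{experiments with budget }s}\ \sup_{\norm{\bb^-}\le A,\ \norm{\bb^+}\le B}\norm{\hat\tau-\tau}_2 .
\]
\end{definition}

\begin{definition}[Subgaussian Vector]
A random vector $\zb$ is $K$-subgaussian if $\E e^{\ip{\bb}{\zb}}\le e^{K^2\norm{\bb}^2/2}$ for all $\bb$.
\end{definition}

For such a vector and any unit $\bb$, we have $\norm{\ip{\bb}{\zb}}_2\le K$ and $\Pr[\ip{\bb}{\zb}\ge t]\le e^{-t^2/(2K^2)}$ for $t\ge0$. By Cauchy--Schwarz, the difference of two $N(0,K^2\Ib)$ vectors is $2K$-subgaussian, however they depend on each other.

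\section{Average Treatment Effect Estimation}\label{sec:ate}

This section presents our design and its guarantees. The proofs omitted here are in Appendix~\ref{app:ate}. We set
\[
q=\frac{s}{4n},\qquad \rho^2=\frac{1}{2\ln(1/(3q))}.
\]
Since $\ln(1/(3q))\ge L\ln(4/3)$, we have $\rho^2\le2/L\le2$.

\paragraph{Overview of our approach.} We give each individual a signed weight $\alpha_i$. A positive weight means treatment, a negative weight means control, and zero means that the individual is not enrolled. Our estimate is $\hat\tau=\frac8s\sum_{i:\alpha_i\neq0}\alpha_iy_i^{\rm obs}$. Since $2\alpha_iy_i^{\rm obs}=\alpha_iy_i^++|\alpha_i|y_i^-$, its error is
\begin{equation}\label{eq:error}
\hat\tau-\tau=\frac4s\sum_{i=1}^n\alpha_i\,y_i^++\frac4s\sum_{i=1}^n(|\alpha_i|-q)\,y_i^- .
\end{equation}
We therefore track two walks. The \emph{balance walk} $\wb$ has steps proportional to $\alpha_i\xb_i$, and the \emph{representation walk} $\vb$ has steps proportional to $(|\alpha_i|-q)\xb_i$. We choose $\alpha_i$ so that, at every time, they are independent Gaussians with covariances $\rho^2\Ib$ and $2\Ib$. The total displacement of each walk is then a difference of two Gaussians.

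Sparsity is what allows $\rho$ to be small. The density of $N(0,\rho^2)$ at distance one from the origin is $3q$ times its peak. This leaves room for steps of constant length, provided that they occur at rate about $q$.

A Metropolis walk with small variance would balance the groups, but it would not control who is enrolled. If all $\xb_i$ equal the same unit vector, such a walk never changes its position modulo one along that vector, and the enrollment rate depends heavily on the starting point. The main task is to construct a single step that preserves both Gaussians.

\subsection{A Step that Preserves Two Gaussians}

By rotational invariance, it is enough to solve a problem in the plane. Given independent $a\sim N(0,\rho^2)$ and $b\sim N(0,2)$, we want $\alpha$ such that $(a+\alpha,\,b+|\alpha|-q)$ has the same law as $(a,b)$.

Suppose first that $b$ were uniform on an interval of length $2\omega$. The drift $-q$ pushes some mass off the left end, and that mass must be returned to the right end. We return it in two jumps of length $\omega$. An \emph{opening} move carries it to the midpoint and replaces $a$ by $a-\omega\sgn(a)$. A \emph{closing} move takes the same amount of mass from the midpoint to the right end and undoes the change in $a$. Opening moves point toward the origin, so they never need room in the far tails of $a$.

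Two changes turn this picture into an algorithm. First, we write a Gaussian as a mixture of uniform laws on intervals of nearly equal length. For this we subdivide the layers of Wilson's multishift coupler~\cite{Wil00},
\[
H_\nu=\Big[-\sqrt{2\ln\tfrac1{1-\nu}},\ \sqrt{2\ln\tfrac1\nu}\,\Big],\qquad \nu\in(0,1).
\]
Each layer has length $|H_\nu|\ge\sqrt{2\ln2}>1$. Second, we decompose only half of the variance of $b$ in this way. The other half spreads out the midpoint, so that enough mass is present there for the closing moves.

Let $\phi$ and $\gamma$ be the densities of $N(0,1)$ and $N(0,\rho^2)$. For an interval $U$, a sign $\epsilon$ and a given $\omega$, define
\[
F_U(x)=\int_U\phi(x-t)\,dt,\qquad
R_\epsilon(a)=\one[\epsilon a>-\omega]\cdot\frac{\gamma(a+\epsilon\omega)}{\gamma(a)} .
\]
We take $\sgn(0)=1$.

\begin{algorithm}[!ht]
\caption{\step}\label{alg:step}
\begin{algorithmic}[1]
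\Statex \textbf{Input:} Real numbers $a,b$.
\Statex \textbf{Output:} A signed weight $\alpha$.
\State Draw $h\sim N(b/2,1/2)$. Draw $\nu$ uniformly from $\{\nu\in(0,1):h\in H_\nu\}$.
\State Cut $H_\nu$ into $\lfloor|H_\nu|\rfloor$ equal intervals. Let $[m-\omega,m+\omega]$ be the one containing $h$.
\State Set $x=b-m$, and take one of the following four mutually exclusive actions.
\Statex \quad \emph{Open:} with probability $F_{[-\omega,-\omega+q]}(x)/F_{[-\omega,\omega]}(x)$, return $-\omega\sgn(a)$.
\Statex \quad \emph{Close, for $\epsilon=\pm1$:} with probability $R_\epsilon(a)F_{[0,q]}(x)/F_{[-\omega,\omega]}(x)$, return $\epsilon\omega$.
\Statex \quad \emph{Skip:} with the remaining probability, return $0$.
\end{algorithmic}
\end{algorithm}

By construction, $\omega\in[1/2,1)$. The next claim is the one that dictates our choice of $\rho$.

\begin{claim}\label{cl:valid}
The opening and closing probabilities in Algorithm~\ref{alg:step} sum to at most one.
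\end{claim}
\begin{proof}
We must show that $(R_{1}(a)+R_{-1}(a))F_{[0,q]}(x)\le F_{[-\omega+q,\omega]}(x)$. If $\epsilon a>-\omega$, then
\[
R_\epsilon(a)=\exp\Big(\frac{-2\epsilon a\omega-\omega^2}{2\rho^2}\Big)\le\exp\Big(\frac1{2\rho^2}\Big)=\frac1{3q}.
\]
The intervals $[0,q]$ and $[-\omega+q,\omega]$ are both centered at $q/2$. Their half-lengths are $q/2\le1/8$ and $\omega-q/2\ge3/8$. With $x'=x-q/2$,
\[
F_{[q/2-r,\,q/2+r]}(x)=2\phi(x')\int_0^r\cosh(x't)\,e^{-t^2/2}\,dt .
\]
The average of $\cosh(x't)$ over $t\in[0,r]$ is nondecreasing in $r$. Hence
\[
\frac{F_{[0,q]}(x)}{F_{[-\omega+q,\omega]}(x)}\le\frac{q/2}{(3/8)e^{-9/128}}\le\frac{3q}2 .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:step}
Let $a\sim N(0,\rho^2)$ and $b\sim N(0,2)$ be independent, let $\alpha=\step(a,b)$, and let $J=\one[\alpha\ne0]$. Then $(a+\alpha,\,b+|\alpha|-q)$ has the same law as $(a,b)$. Moreover,
\[
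\E\alpha=0,\qquad\E|\alpha|=q,\qquad\E J\le2q,\qquad\E[a^2J]\le10q,\qquad\E[b^2J]\le10q .
\]
\end{lemma}

\paragraph{Algorithm \spb.} Algorithm~\ref{alg:main} applies this step along each covariate vector in turn, after adding two coordinates. A constant coordinate controls the sample size. A coordinate $\lambda_i$ private to individual $i$ brings the norm to one and provides robustness, like the augmentation in~\cite{HSSZ24}. The values $g_i,g_i'$ of the two walks in that coordinate are drawn when needed and then discarded. The algorithm uses $O(nd)$ time and $O(d)$ working memory.

\begin{algorithm}[!ht]
\caption{\spb}\label{alg:main}
\begin{algorithmic}[1]
\Statex \textbf{Input:} Covariates $\xb_1,\dots,\xb_n$ and a budget $s$.
\Statex \textbf{Output:} An estimate of the ATE.
\State Draw $\wb_0\sim N(0,\rho^2\Ib_{d+1})$ and $\vb_0\sim N(0,2\Ib_{d+1})$ independently.
\For{$i=1,\dots,n$}
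\State Set $\bar\xb_i=(\xb_i,1)/2$ and $\lambda_i=(1-\norm{\bar\xb_i}^2)^{1/2}$.
\State Draw fresh independent $g_i\sim N(0,\rho^2)$ and $g_i'\sim N(0,2)$.
\State $\alpha_i\gets\step\big(\ip{\wb_{i-1}}{\bar\xb_i}+\lambda_ig_i,\ \ip{\vb_{i-1}}{\bar\xb_i}+\lambda_ig_i'\big)$.
\State Set $\wb_i=\wb_{i-1}+\alpha_i\bar\xb_i$ and $\vb_i=\vb_{i-1}+(|\alpha_i|-q)\bar\xb_i$.
\State Assign $i$ to treatment if $\alpha_i>0$, and to control if $\alpha_i<0$.
\EndFor
\State \Return $\hat\tau=\frac8s\sum_{i:\alpha_i\ne0}\alpha_iy_i^{\rm obs}$.
\end{algorithmic}
\end{algorithm}

\subsection{Theoretical Guarantees}

We first describe the weights, without reference to outcomes.

\begin{theorem}[Sparse Vector Balancing]\label{thm:balance}
For any fixed $\xb_1,\dots,\xb_n$ in the unit ball, the weights of Algorithm~\ref{alg:main} have the following properties.
\begin{enumerate}
\item[(a)] \emph{Sparsity:} $|\alpha_i|\in\{0\}\cup[1/2,1)$, $\E\alpha_i=0$ and $\E|\alpha_i|=q$ for every $i$.
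\item[(b)] \emph{Balance:} $\sum_i\alpha_i(\xb_i,1)$ is $\sqrt{32/L}$-subgaussian.
\item[(c)] \emph{Representation:} $\sum_i(|\alpha_i|-q)(\xb_i,1)$ is $\sqrt{32}$-subgaussian.
\item[(d)] \emph{Robustness:} for every $\rb\in\R^n$, both $\norm{\sum_i\alpha_ir_i}_2$ and $\norm{\sum_i(|\alpha_i|-q)r_i}_2$ are at most $12\sqrt q\norm{\rb}$.
\end{enumerate}
\end{theorem}

Parts (a)--(c) follow from stationarity. Applied to the private coordinates, the same reasoning would give only $O(\norm{\rb})$ for the second sum in (d), which loses a factor $\sqrt{n/s}$. To recover it, we write each sum as the difference of a backward and a forward martingale, in the spirit of Lyons and Zheng~\cite{LZ88}. We arrange that their increments have variance $O(q)$.

\begin{theorem}[Main ATE Error Bound]\label{thm:main}
The number $N$ of individuals enrolled by Algorithm~\ref{alg:main} satisfies $\E N\le s/2$ and $\Pr[N>s]\le e^{-s^2/1024}$. For arbitrary fixed $\yb^1,\yb^0\in\R^n$, we have $\E\hat\tau=\tau$ and
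\[
\norm{\hat\tau-\tau}_2\le
24\min_{\bb}\left(\frac{\norm{\yb^+-\Xb\bb}}{\sqrt{ns}}+\frac{\norm{\bb}}{s\sqrt L}\right)
+24\min_{\bb}\left(\frac{\norm{\yb^--\Xb\bb}}{\sqrt{ns}}+\frac{\norm{\bb}}{s}\right).
\]
\end{theorem}
\begin{proof}
By part (a) of Theorem~\ref{thm:balance}, $N\le2\sum_i|\alpha_i|=s/2+2\sum_i(|\alpha_i|-q)$. The last sum has mean zero. By part (c), it exceeds $s/4$ with probability at most $e^{-s^2/1024}$.

Unbiasedness follows from~\eqref{eq:error} and part (a). For any $\bb$, write $\yb^+=\Xb\bb+\rb$. Parts (b) and (d) give
\[
\Big\lVert\sum_i\alpha_iy_i^+\Big\rVert_2\le\frac{6\norm{\bb}}{\sqrt L}+6\sqrt{\frac sn}\,\norm{\rb}.
\]
Parts (c) and (d) bound the second sum in~\eqref{eq:error} in the same way, without the factor $\sqrt L$. Adding the two bounds and multiplying by $4/s$ finishes the proof.
\end{proof}

\begin{corollary}\label{cor:linear}
Under Assumption~\ref{as:linear}, for every $\eta\in(0,1)$, with probability at least $1-\eta-e^{-s^2/1024}$ we have $N\le s$ and
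\[
|\hat\tau-\tau|\le24\sqrt{2\ln(6/\eta)}\left(\frac{\sigma}{\sqrt s}+\frac{\norm{\bb^-}}{s}+\frac{\norm{\bb^+}}{s\sqrt L}\right).
\]
\end{corollary}

\paragraph{Remark.} If the budget must never be exceeded, we stop and output zero whenever an $(s+1)$-st individual is about to be enrolled. We call this the \emph{capped} algorithm. It agrees with Algorithm~\ref{alg:main} except with probability $e^{-s^2/1024}$ and obeys the bound of Corollary~\ref{cor:linear}, but it need not be exactly unbiased.

\section{Lower Bounds}\label{sec:lower}

We now show that no experiment can gain more from the population. The proofs are in Appendix~\ref{app:lower}.

\paragraph{Overview of our approach.} We put a Gaussian prior on the coefficients. The posterior variance of $\tau$ then depends on which outcomes were observed and not on their values, so adapting to the outcomes cannot reduce it. It remains to find a population in which every choice of subjects and arms leaves a large posterior variance.

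\begin{lemma}\label{lem:posterior}
Fix $\Xb$. Give the parameters a Gaussian prior, independent of the noise, that satisfies the norm constraints with probability at least $9/10$. Suppose that, for every choice of $s$ individuals and their arms, the conditional variance of $\tau$ given those $s$ outcomes is at least $V$. Then for every experiment with budget $s$, some admissible value of the parameters has $\Pr[|\hat\tau-\tau|\ge\sqrt V/2]\ge1/2$.
\end{lemma}

The hard population for the baseline term is one in which every assignment pattern can be imitated by a short baseline vector. The smallest $\norm{\bb}^2$ subject to $\Xb_S\bb=\zb$ is $\zb^T(\Xb_S\Xb_S^T)^{-1}\zb$. We bound this for random covariates, by a union bound of the kind used for restricted isometries~\cite{CT05}.

\begin{lemma}\label{lem:hard}
For every $d\ge2s$, there is $\Xb\in\R^{n\times d}$ with rows in the unit ball such that, for all $S\subseteq[n]$ of size $s$ and all $\zb\in\{0,\pm1\}^S$, the matrix $\Xb_S\Xb_S^T$ is invertible and
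\[
\zb^T(\Xb_S\Xb_S^T)^{-1}\zb\le22\,s\,e^{16sL/d}.
\]
\end{lemma}

Taking $d$ of order $sL$, and using simpler populations for the other two terms, we obtain the minimax rate.

\begin{theorem}[Minimax ATE Error]\label{thm:minimax}
For all $n\ge2s$, $\sigma\ge0$ and $A,B>0$,
\[
\mathcal R(n,s)=\Theta\left(\frac{\sigma}{\sqrt n}+\min\left\{A,\ \frac{\sigma}{\sqrt s}+\frac As+\frac{B}{s\sqrt{L}}\right\}\right),
\]
with absolute constants. The lower bound holds already in dimension $\lceil16sL\rceil+1$.
\end{theorem}

\paragraph{Remark.} The quantity $\sigma/\sqrt n+A$ is the order of the worst-case error of the estimate zero. So for every setting of $\sigma$, $A$ and $B$, either that estimate or the capped algorithm is optimal up to a constant.

\section{Constant Treatment Effect Estimation}\label{sec:constant}

The hard population above has dimension of order $sL$. We next show that, for constant effects, a large population is worth much more in lower dimensions. The proof is in Appendix~\ref{app:constant}.

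\begin{assumption}[Constant Effect]\label{as:constant}
We have $\yb^0=\Xb\bb^0+\zt$ and $\yb^1=\yb^0+\tau\one$, where $\tau\in\R$ is arbitrary, $\norm{\bb^0}\le B$, and $\zt\sim N(0,\sigma^2\Ib)$.
\end{assumption}

Let $\mathcal R_d(n,s)$ be the minimax error under this assumption, with the outer supremum restricted to covariates of dimension $d$.

\paragraph{Overview of our approach.} Pick a uniformly random set $S$ of $\lfloor s/2\rfloor$ individuals, and add Gaussian noise to the sum of their covariates. Then draw a second set $S'$ from the posterior distribution of $S$ given the noisy sum. The two sets have the same covariate sum, up to the noise. If the noisy sum carries much less than $sL$ nats of information, they are also likely to differ in most of their members. We treat $S\setminus S'$ and use $S'\setminus S$ as controls.

Thus the impossibility of sparse recovery at a given noise level~\cite{Wai09} yields an experiment balanced to that level. The argument is a soft form of the pigeonhole method for partial colorings~\cite{Spe85}. The overlap of a planted set with a posterior copy is used in a similar way in~\cite{MNSZ22}.

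\begin{theorem}[Dependence on the Dimension]\label{thm:dimension}
Suppose $s\ge6$, $n\ge16s$ and $d\ge2s$. Define
\[
\Psi(c)=\frac{\sigma^2}{s}+\frac{B^2}{sd\,\big((en/s)^{cs/d}-1\big)} .
\]
Then $c_0\Psi(16)\le\mathcal R_d(n,s)^2\le144\,\Psi(1/24)$ for an absolute constant $c_0>0$. The upper bound is attained by the difference in means between two groups of equal size.
\end{theorem}

\paragraph{Remark.} If $d=Ks$ for a constant $K\ge2$, the baseline contributes $(B/s)(s/n)^{\Theta(1/K)}$ to the error. If $d\ge sL$, it contributes $\Theta(B/(s\sqrt L))$, in agreement with Theorem~\ref{thm:minimax}.

\section{Conclusion}

Individuals who are never enrolled still improve an experiment, because they widen the choice of treatment and control groups. We determined the size of this improvement in the dimension-free linear model, and achieved it with a one-pass design.

Several questions remain. Theorem~\ref{thm:dimension} leaves the constant in the exponent open, and we do not know whether its rate can be achieved in polynomial time or with heterogeneous effects. It would also be useful to obtain Theorem~\ref{thm:balance} with equal weights and a fixed sample size. Finally, we have neither optimized the constants nor evaluated the design on data. A factor of $\sqrt L$ grows slowly, so its practical value needs to be measured.

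\appendix
\section{Appendix}

The three parts below contain the remaining proofs for Sections~\ref{sec:ate}, \ref{sec:lower} and~\ref{sec:constant}, in that order.

\subsection{Average Treatment Effect Estimation}\label{app:ate}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
The variables $h$ and $b-h$ are jointly Gaussian, centered and uncorrelated, and each has variance one. So $a$, $h$ and $b-h$ are independent.

The set $\{\nu:h\in H_\nu\}$ is $(0,e^{-h^2/2}]$ when $h>0$ and $[1-e^{-h^2/2},1)$ when $h<0$. Its length is proportional to $\phi(h)$. Thus $(h,\nu)$ is uniform on the region $\{h\in H_\nu\}$, and given $(m,\omega)$ the variable $h$ is uniform on $[m-\omega,m+\omega]$.

Condition on $(m,\omega)$. The pair $(a,x)$ has density
\[
\frac1{2\omega}\,\gamma(a)\,F_{[-\omega,\omega]}(x).
\]
We follow this density under the random map $(a,x)\mapsto(a+\alpha,x+|\alpha|)$, omitting the factor $1/(2\omega)$. Let
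\[
\gamma^*(a)=(R_1(a)+R_{-1}(a))\,\gamma(a)=\sum_{\epsilon=\pm1}\one[\epsilon(a+\epsilon\omega)>0]\,\gamma(a+\epsilon\omega).
\]
This is the image of $\gamma$ under $a\mapsto a-\omega\sgn(a)$.
\begin{itemize}
\item Opening moves remove $\gamma(a)F_{[-\omega,-\omega+q]}(x)$ and deposit $\gamma^*(a)F_{[0,q]}(x)$.
\item Closing moves remove $\gamma^*(a)F_{[0,q]}(x)$. The move with sign $\epsilon$ deposits $\one[\epsilon a>0]\gamma(a)F_{[\omega,\omega+q]}(x)$, so together they deposit $\gamma(a)F_{[\omega,\omega+q]}(x)$.
\end{itemize}
The terms containing $\gamma^*$ cancel, and the new density is $\gamma(a)F_{[-\omega+q,\omega+q]}(x)$. Subtracting $q$ from $x$ restores the original density. This proves the first assertion.

Comparing means gives $\E\alpha=0$ and $\E|\alpha|=q$. Since $J\le2|\alpha|$, we get $\E J\le2q$.

Given $(m,\omega)$, opening and closing each have probability $q/(2\omega)\le q$. Conditioned on these two events, $a$ has density $\gamma$ and $\gamma^*$ respectively, with second moments at most $\rho^2$ and $\rho^2+1$. Hence $\E[a^2J]\le(2\rho^2+1)q\le10q$.

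Conditioned on either event, $b$ is distributed as $m$ plus a variable in $[-1,1]$ plus an independent standard Gaussian. So $\E[b^2J]\le2q\,\big(1+\E(|m|+1)^2\big)$. Finally, $m=\E[h\mid m,\omega]$ implies $\E m^2\le1$, and therefore $\E[b^2J]\le10q$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:balance}]
\emph{Stationarity.} Write $\xi_i=(\wb_i,\vb_i)$, and suppose that $\xi_{i-1}$ has the law of $\xi_0$. Then $(\wb_{i-1},g_i)$ and $(\vb_{i-1},g_i')$ are independent, with laws $N(0,\rho^2\Ib_{d+2})$ and $N(0,2\Ib_{d+2})$. The arguments of \step{} are their components along the unit vector $(\bar\xb_i,\lambda_i)$. The orthogonal components are independent of these arguments and of the randomness used by \step. By Lemma~\ref{lem:step}, the vectors
\begin{equation}\label{eq:after}
\big(\wb_i,\ g_i+\lambda_i\alpha_i\big)\qquad\text{and}\qquad\big(\vb_i,\ g_i'+\lambda_i(|\alpha_i|-q)\big)
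\end{equation}
are again independent with the same two laws. By induction, this holds for every $i$.

\emph{Parts (a)--(c).} Part (a) now follows from Lemma~\ref{lem:step}. The sums in (b) and (c) equal $2(\wb_n-\wb_0)$ and $2(\vb_n-\vb_0)$. They are therefore $4\rho$-subgaussian and $4\sqrt2$-subgaussian, and $4\rho\le\sqrt{32/L}$.

\emph{Part (d).} We treat both sums at once. Let $(D_i,u_i)$ denote $(\alpha_i,g_i)$ for the first sum and $(|\alpha_i|-q,\,g_i')$ for the second. Let $J_i=\one[\alpha_i\neq0]$. In both cases, $\E u_i^2\le2$, $\E D_i^2\le\E\alpha_i^2\le q$ and $\lambda_i^2\ge1/2$. We use three facts.
\begin{enumerate}
\item[(i)] The variable $u_i$ is centered and independent of $\xi_{i-1}$. By~\eqref{eq:after}, $u_i+\lambda_iD_i$ is centered and independent of $\xi_i$.
\item[(ii)] When $J_i=0$, we have $\xi_i=T_i(\xi_{i-1})$ for the fixed map $T_i(\wb,\vb)=(\wb,\vb-q\bar\xb_i)$.
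\item[(iii)] $\E[u_i^2J_i]\le10q$.
\end{enumerate}
To check (iii), let $c_i$ be the argument of \step{} in which $u_i$ appears. The centered Gaussian $u_i-\lambda_ic_i$ is uncorrelated with both arguments, so it is independent of $(c_i,J_i)$. Its variance is at most $2(1-\lambda_i^2)$. Lemma~\ref{lem:step} then gives $\E[u_i^2J_i]\le10q\lambda_i^2+4q(1-\lambda_i^2)\le10q$.

We now replace $u_i$ by a conditional mean whenever $i$ is skipped. Define
\[
\pi_i=\E[J_i\mid\xi_{i-1}],\qquad
\mu_i=\frac{\E[u_i(1-J_i)\mid\xi_{i-1}]}{1-\pi_i},
\]
with $\mu_i=0$ if $\pi_i=1$, and set
\[
M_i=u_iJ_i+\mu_i(1-J_i),\qquad M_i'=M_i+\lambda_iD_i .
\]
The difference $M_i-u_i=(\mu_i-u_i)(1-J_i)$ has mean zero given $\xi_{i-1}$, by the definition of $\mu_i$. It also has mean zero given $\xi_i$. Indeed, it vanishes unless $J_i=0$, so by (ii), for every bounded $f$,
\[
\E[(M_i-u_i)f(\xi_i)]=\E[(M_i-u_i)f(T_i(\xi_{i-1}))]=0 .
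\]
Together with (i), this shows that
\begin{equation}\label{eq:mart}
\E[M_i\mid\xi_{i-1}]=0\qquad\text{and}\qquad\E[M_i'\mid\xi_i]=0 .
\end{equation}

Next, $\mu_i(1-\pi_i)=-\mathrm{Cov}(u_i,J_i\mid\xi_{i-1})$. By Cauchy--Schwarz, $\mu_i^2(1-\pi_i)^2\le2\pi_i(1-\pi_i)$. Using (iii),
\[
\E M_i^2=\E[u_i^2J_i]+\E[\mu_i^2(1-\pi_i)]\le10q+2\,\E J_i\le14q .
\]
Hence $\norm{M_i/\lambda_i}_2\le\sqrt{28q}$ and $\norm{M_i'/\lambda_i}_2\le\sqrt{28q}+\sqrt q$.

Let $i<j$. The variable $M_j$ depends only on $\xi_{j-1}$ and the fresh randomness of step $j$. So $M_i$ and $M_j$ are conditionally independent given $\xi_{j-1}$, and~\eqref{eq:mart} gives $\E[M_iM_j]=0$. Likewise, $M_j'$ depends only on $\xi_i$ and the fresh randomness of steps $i+1,\dots,j$. So $M_i'$ and $M_j'$ are conditionally independent given $\xi_i$, and $\E[M_i'M_j']=0$. Since $D_i=(M_i'-M_i)/\lambda_i$, we conclude that
\[
\Big\lVert\sum_ir_iD_i\Big\rVert_2\le\Big\lVert\sum_i\frac{r_iM_i'}{\lambda_i}\Big\rVert_2+\Big\lVert\sum_i\frac{r_iM_i}{\lambda_i}\Big\rVert_2\le(2\sqrt{28}+1)\sqrt q\norm{\rb}\le12\sqrt q\norm{\rb}.\qedhere
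\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:linear}]
Substitute $\yb^\pm=\Xb\bb^\pm+(\zt^1\pm\zt^0)$ into~\eqref{eq:error}. By Theorem~\ref{thm:balance}, the terms containing $\bb^+$ and $\bb^-$ are subgaussian with parameters $24\norm{\bb^+}/(s\sqrt L)$ and $24\norm{\bb^-}/s$.

The vectors $\zt^1\pm\zt^0$ are independent $N(0,2\sigma^2\Ib)$ vectors, and they are independent of the weights. Given weights with $N\le s$, the noise term is thus a centered Gaussian of variance
\[
\frac{32\sigma^2}{s^2}\sum_i\big(\alpha_i^2+(|\alpha_i|-q)^2\big)\le\frac{32\sigma^2}{s^2}\,(2N+nq^2)\le\frac{66\sigma^2}{s}.
\]
Apply the two-sided tail bound with failure probability $\eta/3$ to each of the three terms, and add $\Pr[N>s]$.
\end{proof}

\subsection{Lower Bounds}\label{app:lower}

\begin{proof}[Proof of Lemma~\ref{lem:posterior}]
We may assume that exactly $s$ individuals are enrolled, since extra observations can be ignored. Fix the private randomness of the experiment. The event that it makes a particular sequence of $s$ choices is determined by the $s$ outcomes that this sequence reveals. So the posterior law of $\tau$ is its conditional law given those outcomes, which is Gaussian with variance at least $V$.

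Such a Gaussian lies at distance at least $\sqrt V/2$ from any given point with probability more than $0.6$. Hence, with probability at least $1/2$, the parameters are admissible and $|\hat\tau-\tau|\ge\sqrt V/2$. Averaging over the prior gives the required value of the parameters.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:hard}]
Let $\Gb\in\R^{2n\times d}$ have independent standard Gaussian entries, and let $k=d-s+1\ge d/2$. Almost surely, any $s$ rows are linearly independent. For fixed $S$ and $\zb\ne0$,
\[
\frac{\norm{\zb}^2}{\zb^T(\Gb_S\Gb_S^T)^{-1}\zb}\sim\chi^2_k .
\]
To see this, rotate $\zb$ to a multiple of the first basis vector. The ratio becomes the squared distance from the first row to the span of the other $s-1$ rows.

Set $\varepsilon=e^{-1-16sL/d}$. The Chernoff bound gives
\[
\Pr[\chi_k^2\le\varepsilon k]\le(e\varepsilon)^{k/2}\le(e\varepsilon)^{d/4}=e^{-4sL}.
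\]
There are at most $\binom{2n}{s}3^s\le(6en/s)^s\le e^{3sL}$ pairs $(S,\zb)$. So with probability at least $1-1/e$, all of them satisfy $\zb^T(\Gb_S\Gb_S^T)^{-1}\zb\le2s/(\varepsilon d)$.

By Markov's inequality, the expected number of rows with squared norm above $4d$ is at most $n/2$. With probability at least $1/2$, there are at most $n$ such rows. Fix $\Gb$ for which both events hold. Keep $n$ rows of squared norm at most $4d$, and divide them by $2\sqrt d$. The resulting matrix satisfies $\zb^T(\Xb_S\Xb_S^T)^{-1}\zb\le8s/\varepsilon\le22s\,e^{16sL/d}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
\emph{Upper bound.} The estimate zero has squared error $\E\tau^2\le A^2+2\sigma^2/n$. For Algorithm~\ref{alg:main}, take $\bb=\bb^\pm$ in Theorem~\ref{thm:main} and average the squared bound over the noise. This gives error $O(\sigma/\sqrt s+A/s+B/(s\sqrt L))$. The weights are independent of $\tau$, so capping adds at most $(A^2+2\sigma^2/n)e^{-s^2/1024}=O(A^2/s^2+\sigma^2/s)$ to the squared error. The better of these two experiments meets the stated bound.

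\emph{Lower bound.} We apply Lemma~\ref{lem:posterior} to three populations. In each, $\E\norm{\bb^-}^2\le A^2/50$ and $\E\norm{\bb^+}^2\le B^2/50$, so the prior is admissible with probability at least $9/10$. Let $\theta\sim N(0,A^2/100)$. Fix a set $S$ of $s$ individuals and their arms $\zb\in\{\pm1\}^S$, where $+1$ means treatment.

\emph{The noise.} Take $\xb_i=1\in\R$, $\bb^-=\theta$ and $\bb^+=0$. The observations are $y_i^{\rm obs}=z_i\theta/2+\zeta_i^{\rm obs}$. Therefore
\[
\tau=\Big(1-\frac s{2n}\Big)\theta+\frac1n\sum_{i\in S}z_iy_i^{\rm obs}+\frac Zn,
\]
where $Z$ is a signed sum of the $2n-s$ unobserved noise variables. The conditional variance of $\tau$ is at least
\[
\frac14\Big(\frac{100}{A^2}+\frac{s}{4\sigma^2}\Big)^{-1}+\frac{\sigma^2}n=\Omega\Big(\min\Big\{A^2,\frac{\sigma^2}s\Big\}+\frac{\sigma^2}n\Big).
\]
In the other two cases we may take $\sigma=0$, because conditioning on all the noise as well can only reduce a Gaussian conditional variance.

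\emph{The effect.} Divide the population into $2s$ groups, each of size at least $n/(4s)$. Give group $j$ the $j$-th basis vector of $\R^{2s}$ as its covariates. Take $\bb^+=0$ and $\bb^-\sim N(0,\frac{A^2}{100s}\Ib)$. At least $s$ groups contain no member of $S$. The conditional variance of $\tau$ is thus at least
\[
s\cdot\frac1{(4s)^2}\cdot\frac{A^2}{100s}=\frac{A^2}{1600s^2}.
\]

\emph{The baseline.} Take $\Xb$ from Lemma~\ref{lem:hard} with $d=\lceil16sL\rceil$, and use the covariates $(1,\xb_i)/\sqrt2$. Let $\bb^-=(\sqrt2\theta,0)$ and $\bb^+=(0,\bb)$, where $\bb\sim N(0,\frac{B^2}{50d}\Ib_d)$ is independent of $\theta$. Then $\tau=\theta$ and
\[
2\yb_S^{\rm obs}=\theta\zb+\Xb_S\bb/\sqrt2 .
\]
The reciprocal of the conditional variance of $\theta$ is
\[
\frac{100}{A^2}+\frac{100d}{B^2}\,\zb^T(\Xb_S\Xb_S^T)^{-1}\zb=O\Big(\frac1{A^2}+\frac{s^2L}{B^2}\Big).
\]

Thus $\mathcal R(n,s)$ is at least a constant times each of $\sigma/\sqrt n+\min\{A,\sigma/\sqrt s\}$, $A/s$ and $\min\{A,B/(s\sqrt L)\}$. The sum of these three quantities is at least the expression in the theorem.
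\end{proof}

\subsection{Constant Treatment Effect Estimation}\label{app:constant}

\begin{proof}[Proof of Theorem~\ref{thm:dimension}]
\emph{Upper bound.} Let $k=\lfloor s/2\rfloor$ and $\ell=\ln(n/(2s))$. Our assumptions give $k\ge s/3$, $\ell\ge L/2$ and $k\ell\ge8\ln2$. Define $t>0$ by
\[
t^2=\frac{k}{d\,(e^{k\ell/(4d)}-1)}\le\frac{s}{2d\,(e^{sL/(24d)}-1)} .
\]
Let $S$ be a uniform $k$-subset of $[n]$, and let $Y=\Xb^T\one_S+t\gb$ with an independent $\gb\sim N(0,\Ib_d)$. Given $Y$, draw $S'$ from the conditional law of $S$, independently of $S$. Then $(S',Y)$ has the same law as $(S,Y)$, so $\gb'=(Y-\Xb^T\one_{S'})/t$ is also a standard Gaussian. It follows that
\begin{equation}\label{eq:twin}
\Xb^T(\one_S-\one_{S'})=t(\gb'-\gb)\quad\text{is $2t$-subgaussian.}
\end{equation}

The covariance of $\Xb^T\one_S$ has trace at most $k$, because sampling without replacement has no more variance than sampling with replacement. A spherical Gaussian maximizes entropy for a given trace of the covariance. Together with data processing, this bounds the mutual information:
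\[
I(S;S')\le I(S;Y)\le\frac d2\ln\Big(1+\frac{k}{dt^2}\Big)=\frac{k\ell}8 .
\]
Let $\mathcal E$ be the event $|S\cap S'|\ge k/2$. For two independent uniform $k$-subsets, a union bound shows that its probability is $p_0\le2^k(k/n)^{k/2}\le e^{-k\ell/2}$. Data processing applied to the indicator of $\mathcal E$ gives Fano's inequality, $\Pr[\mathcal E]\ln(1/p_0)\le I(S;S')+\ln2$. Hence $\Pr[\mathcal E]\le1/2$.

The design draws $(S,S')$ conditioned on the complement of $\mathcal E$. It assigns $S\setminus S'$ to treatment and $S'\setminus S$ to control. Both groups have the same size $j$, where $s/6\le j\le s/2$. The difference in means satisfies
\[
\hat\tau-\tau=\frac1j\ip{\Xb^T(\one_S-\one_{S'})}{\bb^0}+\frac1j\ip{\one_S-\one_{S'}}{\zt}.
\]
The conditioning at most doubles the second moments given by~\eqref{eq:twin}, and $\zt$ is independent of the design. Therefore
\[
\E(\hat\tau-\tau)^2\le\frac{36}{s^2}\cdot8t^2B^2+\frac{12\sigma^2}s\le144\,\Psi(1/24).
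\]

\emph{Lower bound.} Let $d_0=\min\{d,\lceil16sL\rceil\}\ge2s$. Take the covariates of Lemma~\ref{lem:hard} in dimension $d_0$, padded with zeros. Give the first $d_0$ coordinates of $\bb^0$ the prior $N(0,\frac{B^2}{50d_0}\Ib)$, set the others to zero, and let $\tau\sim N(0,\kappa^2)$ independently.

For a set $S$ of size $s$ with treatment indicators $\zb\in\{0,1\}^S$, the reciprocal of the conditional variance of $\tau$ is
\[
\frac1{\kappa^2}+\zb^T\Big(\sigma^2\Ib+\frac{B^2}{50d_0}\Xb_S\Xb_S^T\Big)^{-1}\zb
\le\frac1{\kappa^2}+\min\Big\{\frac s{\sigma^2},\ \frac{1100\,s\,d_0\,e^{16sL/d_0}}{B^2}\Big\}.
\]
Since $\tau$ is unconstrained, we may take $\kappa$ as large as we like. The proof of Lemma~\ref{lem:posterior} applies unchanged to this model, and gives
\[
\mathcal R_d(n,s)^2=\Omega\Big(\frac{\sigma^2}s+\frac{B^2}{s\,d_0\,e^{16sL/d_0}}\Big).
\]
It remains to check that $d_0e^{16sL/d_0}=O\big(d(e^{16sL/d}-1)\big)$. If $d\le16sL$, then $d_0=d$, and we use $e^x\le2(e^x-1)$ for $x\ge1$. Otherwise, $d_0e^{16sL/d_0}\le17e\,sL$, while $d(e^{16sL/d}-1)\ge16sL$.
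\end{proof}

\end{document}
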